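# Sharing Full Learning Power Among Deficient Hypothesis Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A general purpose hypothesis space is *deficient* if some class of languages that is learnable in the limit from text cannot be learned with hypotheses from that space. We ask whether finitely many deficient spaces can, between them, accommodate every learnable class. They can. There is an infinite sequence of deficient spaces such that each learnable class is learnable in all of them with at most one exception. More generally, every finite pattern of successes and failures is realized, subject only to the existence of classes learnable everywhere. The same holds for one-shot learning. For learning in the limit, the answer depends on the control structures present. The spaces can all have computable instances of **intersect**, **fin**, **coinit** and **cosingle**, but a deficient space with even a limiting-computable instance of **proj** or **union** is always redundant. Finally, the choice of a suitable deficient space, given a program for a learning machine, can always be made with oracle $\emptyset'''$ and never with oracle $\emptyset''$.

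Keywords: Inductive Inference, R.E. Languages, Numberings, Control Structures, Maximal Sets.

## 1 Introduction

What a machine can learn depends on the system in which it must write its conjectures, even when that system has a program for every r.e. language. Let $\mathbf{TxtEx}_V$ be the collection of classes learnable in the limit from text with conjectures from the system $V$, and let $\mathbf{TxtEx}$ be this collection for Turing machines. Case, Jain and Suraj [CJS02] showed that $\mathbf{TxtEx}_U\neq\mathbf{TxtEx}$ for every Friedberg system $U$. They also constructed Friedberg systems $U^0,U^1,\ldots$ with $\mathbf{TxtEx}=\bigcup_i\mathbf{TxtEx}_{U^i}$. Thus infinitely many deficient systems can make up for one another.

In the present paper we ask whether *finitely many* can. Is it possible that

$$\mathbf{TxtEx}=\mathbf{TxtEx}_U\cup\mathbf{TxtEx}_V$$

while both terms on the right are proper subcollections? Each learnable class would have to be learned entirely in $U$ or entirely in $V$. The natural attempt at a negative answer is to combine a class that defeats $U$ with one that defeats $V$. Learnable classes are not closed under union [Gol67, BB75], but one might expect that some thinning of the two classes would repair this. We show that it does in the presence of certain control structures, and that it does not in general.

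The closest later work is by Jain and Stephan. In [JS08] they study how much can be learned in a Friedberg system. In [JS10] they study the *optimal* systems, those with full learning power. They characterize the effectively optimal ones for several criteria and separate optimality for different criteria. Those results concern one system at a time. To our knowledge, the question above has not been considered.

Section 2 gives the definitions. In Section 3 we show that a deficient system with **proj** or **union** contributes nothing to a finite union equal to $\mathbf{TxtEx}$, and that the same is true of any Friedberg system. This extends Theorem 54 and the characterization in Theorem 40 of [CJS02] from one system to finitely many.

Section 4 contains the two main theorems, Theorems 11 and 12. They answer the question positively, for learning in the limit and for one-shot learning, and they determine all the ways in which the learning powers of finitely many systems can overlap. Theorem 11 is the harder of the two and rests on a maximal set construction relative to the halting problem. We then show that choosing among the systems is necessarily very noneffective (Theorem 20). Section 5 lists some problems.

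## 2 Notations and Definitions

We mostly follow [CJS02, Rog67]. $N$ is the set of natural numbers, $\langle\cdot,\cdot\rangle$ is a computable pairing bijection, $D_x$ is the finite set with canonical index $x$, and $\max(\emptyset)=0$. "Almost all" means all but finitely many. We put $A_x=N-\{x\}$.

$\varphi_e$ and $W_e$ are the standard numberings of the partial computable functions and of the class $\mathcal E$ of r.e. sets. $W_{e,t}$ is the finite part of $W_e$ enumerated by time $t$. We fix an index $e^*$ of $N$ and arrange that $W_{e^*,t}=\{0,\ldots,t\}$.

$K$ is the halting set, and $\psi_0,\psi_1,\ldots$ is a standard list of the partial $K$-recursive functions. Each $\psi_j$ has a computable approximation that converges to it on its domain. The total ones are the *limiting-computable* functions. The $\Sigma_2$ sets are those r.e. in $K$, and the $\Sigma_4$ sets are those r.e. in $\emptyset'''$. Each $\Sigma_2$ relation is regarded as given in a fixed form $(\exists u)(\forall v)Q$ with $Q$ computable, and a suitable $u$ is called a *witness*.

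### 2.1 Computable Recognizing Systems

**Definition 1** A *computable recognizing system* (c.r.s.) is a uniformly r.e. sequence $V=(V_p)_{p\in N}$ containing every r.e. set. It is *limiting-acceptable* if $V_{f(e)}=W_e$ for all $e$, for some limiting-computable $f$. It is *Friedberg* if each r.e. set occurs exactly once.

### 2.2 Learning Theory Definitions

A *text* for $L$ is an infinite sequence over $N\cup\{\#\}$ in which exactly the numbers in $L$ occur. The set of numbers occurring in a finite sequence $\sigma$ is $\mathrm{content}(\sigma)$. A *machine* is a total computable map from such finite sequences to $N\cup\{?\}$.

**Definition 2** Let $V$ be a c.r.s.

(a) $M$ $\mathbf{TxtEx}_V$-*identifies* $L$ if, on every text for $L$, its outputs converge to some $p$ with $V_p=L$.

(b) $M$ $\mathbf{TxtFin}_V$-*identifies* $L$ if, on every text for $L$, it outputs ? finitely often and thereafter a single $p$ with $V_p=L$.

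(c) $\mathbf{TxtEx}_V(M)$ is the class of languages that $M$ identifies as in (a), and $\mathbf{TxtEx}_V=\{\mathcal L\mid(\exists M)[\mathcal L\subseteq\mathbf{TxtEx}_V(M)]\}$. The collection $\mathbf{TxtFin}_V$ is defined likewise. The subscript is omitted when $V=W$.

**Definition 3** $V$ is *deficient* if $\mathbf{TxtEx}_V\ne\mathbf{TxtEx}$. A finite family $V^1,\ldots,V^n$ of c.r.s.'s is a *cover* if $\mathbf{TxtEx}=\bigcup_i\mathbf{TxtEx}_{V^i}$. It is a *sharing* if, in addition, $n\geq2$ and no proper subfamily is a cover.

For learning in the limit we assume that machines never output ?. We reserve the word *learner* for an order independent machine, that is, one which converges to the same value on all texts for $L$ whenever it converges on one of them. This value is written $M(L)$. The function $e\mapsto M(W_e)$ is then partial $K$-recursive. A *learner for* $\mathcal L$ is a learner $M$ with $\mathcal L\subseteq\mathbf{TxtEx}(M)$.

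Part (a) of the next lemma is due to [BB75, Ful90]; see [CJS02, Lemma 48]. Part (b) is the same construction with padding.

**Lemma 4**

(a) From a machine $M$ one can effectively find a learner $M'$ such that $\mathbf{TxtEx}_V(M)\subseteq\mathbf{TxtEx}_V(M')$ for every c.r.s. $V$.

(b) Every class in $\mathbf{TxtEx}$ has a learner which, on each text, either converges or outputs each number only finitely often.

PROOF OF (b). Let $M$ identify the class, and let pad be one-one and computable with $W_{\mathrm{pad}(e,\tau)}=W_e$. On input $\sigma$, consider the sequences with code at most $|\sigma|$ and content included in $\mathrm{content}(\sigma)$. Let $\tau$ be the least of them such that $M(\tau\rho)=M(\tau)$ for all $\rho$ among them. If there is none, let $\tau=\sigma$. Output $\mathrm{pad}(M(\tau),\tau)$.

Call $\tau$ *stabilizing* for $L$ if $\mathrm{content}(\tau)\subseteq L$ and $M(\tau\rho)=M(\tau)$ whenever $\mathrm{content}(\rho)\subseteq L$. On a text for $L$, a sequence that is not stabilizing is chosen only finitely often. The least stabilizing sequence, if there is one, is almost always chosen. If $M$ identifies $L$, then stabilizing sequences exist and $M$ is correct on each of them [BB75]. ∎

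A class $\mathcal P\subseteq\mathcal E$ is *testable* if some machine converges to 1 on all texts for members of $\mathcal P$ and to 0 on all texts for other r.e. sets. The testable classes form a Boolean algebra, and $\{e\mid W_e\in\mathcal P\}$ is $K$-recursive for each of them.

**Lemma 5** Let $V$ be a c.r.s.

(a) If $\mathcal L\in\mathbf{TxtEx}_V$, then some partial $K$-recursive $\eta$ satisfies $V_{\eta(e)}=W_e$ whenever $W_e\in\mathcal L$.

(b) Suppose $M$ is a learner for $\mathcal L$, $\eta$ is partial $K$-recursive, and $V_{\eta(M(L))}=L$ for almost all $L\in\mathcal L$. Then $\mathcal L\in\mathbf{TxtEx}_V$.

(c) If $\mathcal P$ is testable and both $\mathcal L\cap\mathcal P$ and $\mathcal L-\mathcal P$ are in $\mathbf{TxtEx}_V$, then so is $\mathcal L$.

PROOF. For (a), take the limit of the conjectures on a text for $W_e$ computed from $e$. For (b), correct $\eta$ at finitely many arguments and apply its approximation to the outputs of $M$. For (c), run the two machines and follow the one indicated by the current value of the test. ∎

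In particular, limiting-acceptable systems are not deficient. Also, by (a) and (b), a class in $\mathbf{TxtEx}-\mathbf{TxtEx}_V$ stays there when finitely many languages are deleted from it.

### 2.3 Control Structures in C.R.S.'s

We need only the following particular control structures from [CJS02].

**Definition 6** An *instance in $V$* of each control structure below is a total function $f$ satisfying the accompanying equation for all arguments.

- **union**: $V_{f(p,q)}=V_p\cup V_q$.
- **intersect**: $V_{f(p,q)}=V_p\cap V_q$.
- **proj**: $V_{f(p)}=\{x\mid(\exists y)[\langle x,y\rangle\in V_p]\}$.
- **fin**: $V_{f(x)}=D_x$.
- **coinit**: $V_{f(x)}=\{z\mid z\ge x\}$.
- **cosingle**: $V_{f(x)}=A_x$.
- $\mathbf{cs}_{\mathcal L}$, for a uniformly decidable listing $\mathcal L=\{L_0,L_1,\ldots\}$: $V_{f(i)}=L_i$.

$V\models\mathbf s$ means that $\mathbf s$ has a computable instance in $V$, and $V\models\text{lim-}\mathbf s$ means that it has a limiting-computable one.

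Every c.r.s. has lim-**fin** [CJS02, Corollary 28].

## 3 Control Structures That Prevent Sharing

The thinning argument suggested in Section 1 works for a system that fails in many separate places.

**Definition 7** A c.r.s. $V$ is *scattered* if there are pairwise disjoint testable classes $\mathcal P_0,\mathcal P_1,\ldots$, each of which has a subclass in $\mathbf{TxtEx}-\mathbf{TxtEx}_V$.

**Lemma 8** If $V,V^1,\ldots,V^n$ is a cover and $V$ is scattered, then $V^1,\ldots,V^n$ is a cover.

PROOF. Suppose $\mathcal L\in\mathbf{TxtEx}$ belongs to no $\mathbf{TxtEx}_{V^i}$. For each $i$, there is at most one $k$ with $\mathcal L-\mathcal P_k\in\mathbf{TxtEx}_{V^i}$. Indeed, if $k\neq l$ were two such numbers, then $\mathcal L\cap\mathcal P_k\subseteq\mathcal L-\mathcal P_l$ and Lemma 5(c) would give $\mathcal L\in\mathbf{TxtEx}_{V^i}$.

Hence, for some $k$, the class $\mathcal L-\mathcal P_k$ belongs to no $\mathbf{TxtEx}_{V^i}$. Take $\mathcal L'\subseteq\mathcal P_k$ in $\mathbf{TxtEx}-\mathbf{TxtEx}_V$. By Lemma 5(c), $(\mathcal L-\mathcal P_k)\cup\mathcal L'\in\mathbf{TxtEx}$. This class is learnable in no member of the cover, a contradiction. ∎

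**Theorem 9** A c.r.s. $V$ is scattered in each of the following cases.

(a) $V\models\text{lim-}\mathbf{proj}$ and $V$ is not limiting-acceptable.

(b) $V\models\text{lim-}\mathbf{union}$ and $V$ is not limiting-acceptable.

(c) $V$ is Friedberg.

PROOF. In each case we choose pairwise disjoint $K$-recursive sets $Z_k$ and use the testable classes $\mathcal P_k=\{L\neq\emptyset\mid\min(L)\in Z_k\}$.

(a) We tag languages as in the proof of [CJS02, Theorem 40]. Let $Z_k=\{\langle x,\langle e,k\rangle\rangle\mid x,e\in N\}$ and $L_{e,k}=\{\langle x,\langle e,k\rangle\rangle\mid x\in W_e\}$. The class $\{L_{e,k}\mid W_e\ne\emptyset\}$ lies in $\mathcal P_k$, and it is learnable because any datum reveals $e$.

Suppose it were in $\mathbf{TxtEx}_V$. Using $K$, we could test whether $W_e=\emptyset$ and, if not, find a $V$-program for $L_{e,k}$ and apply **proj** to it. Thus $V$ would be limiting-acceptable.

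(b) By recursion on $r=\langle e,k\rangle$, let $a_r$ be the least element of $W_e$ that exceeds $r$ and all previously defined $a_{r'}$. If there is no such element, $a_r$ is undefined. This recursion, including the decision whether $a_r$ is defined, is $K$-recursive. Let $Z_k$ be the set of the defined values $a_{\langle e,k\rangle}$, $e\in N$. These sets are disjoint, and they are $K$-recursive since $a_r>r$.

When $a=a_{\langle e,k\rangle}$ is defined, put $L_{e,k}=\{z\in W_e\mid z\ge a\}$. For fixed $k$ these languages form a subclass of $\mathcal P_k$. It is learnable, because $e$ can be found $K$-recursively from the least element.

Suppose it were in $\mathbf{TxtEx}_V$, and let $e$ be given. If $a$ is undefined, then we know a bound on $W_e$, so $K$ yields its canonical index. Otherwise $W_e$ is the union of $L_{e,k}$ and $\{z\in W_e\mid z<a\}$, and $K$ yields the canonical index of the latter set. Using lim-**fin** and lim-**union**, we obtain a $V$-program for $W_e$ $K$-recursively. This is a contradiction.

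(c) Take $Z_k$ as in (a), and put

$$L_{e,k}=\{\langle x,\langle e,k\rangle\rangle\mid x\in N\},\qquad L'_{e,k}=\{\langle x,\langle e,k\rangle\rangle\mid x\le\mathrm{card}(W_e)\}.$$

Both $\{L_{e,k}\mid e\in N\}$ and $\{L'_{e,k}\mid e\in N\}$ are learnable subclasses of $\mathcal P_k$. If both were in $\mathbf{TxtEx}_V$, then $K$ could find and compare the unique $V$-programs for $L_{e,k}$ and $L'_{e,k}$. It would thereby decide whether $W_e$ is infinite, which is impossible. ∎ (Theorem 9)

**Corollary 10**

(a) No member of a sharing has lim-**proj**, has lim-**union**, or is Friedberg.

(b) If each member of a cover has one of these three properties, then some member is limiting-acceptable.

(c) No cover consists of Friedberg systems.

PROOF. Members of a sharing are deficient, so (a) follows from Theorem 9 and Lemma 8. A counterexample to (b) or (c) would be a cover consisting of scattered systems. Lemma 8 would reduce it to a cover with a single member, although scattered systems are deficient. ∎

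## 4 Sharing in Every Finite Pattern

We first state the two main theorems and their common consequence. After proving them, we turn to the problem of choosing a member of a cover.

**Theorem 11** There are nonempty, pairwise disjoint collections $\mathbf H_0,\mathbf H_1,\ldots\subseteq\mathbf{TxtEx}$ such that, for every finite $F\subseteq N$, some c.r.s. $V^F$ satisfies

$$\mathbf{TxtEx}_{V^F}=\mathbf{TxtEx}-\bigcup_{k\in F}\mathbf H_k.$$

Furthermore, $V^F$ has computable instances of **intersect**, **fin**, **coinit** and **cosingle**, and $V^F\models\text{lim-}\mathbf{cs}_{\mathcal L}$ for every uniformly decidable $\mathcal L\in\mathbf{TxtEx}$.

Thus $V^{\{0\}},V^{\{1\}},\ldots$ are all deficient, yet each learnable class is learnable in all of them with at most one exception.

**Theorem 12** There are nonempty, pairwise disjoint collections $\mathbf G_0,\mathbf G_1,\ldots\subseteq\mathbf{TxtFin}$ such that, for every finite $F\subseteq N$, some c.r.s. $U^F$ satisfies

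$$\mathbf{TxtFin}_{U^F}=\mathbf{TxtFin}-\bigcup_{k\in F}\mathbf G_k.$$

**Corollary 13** Let $\mathcal T$ be a family of subsets of $\{1,\ldots,n\}$. There are c.r.s.'s $V^1,\ldots,V^n$ with

$$\mathcal T=\bigl\{\,\{i\mid\mathcal L\notin\mathbf{TxtEx}_{V^i}\}\ \bigm|\ \mathcal L\in\mathbf{TxtEx}\,\bigr\}$$

if and only if $\emptyset\in\mathcal T$. The same holds for $\mathbf{TxtFin}$.

PROOF. The empty class is learnable in every c.r.s., so the condition is necessary. Conversely, let $T_0,\ldots,T_{r-1}$ be the nonempty members of $\mathcal T$, and let $V^i=V^{F_i}$ with $F_i=\{k<r\mid i\in T_k\}$. For $k<r$, a class in $\mathbf H_k$ fails in exactly those $V^i$ with $i\in T_k$. Every other learnable class fails in none. For $\mathbf{TxtFin}$, use $U^{F_i}$. ∎

For example, whenever $1\le m\le n$, there are $n$ systems of which a subfamily is a cover exactly when it has at least $m$ members.

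Theorem 11 is proved through several lemmas. The idea is to build learnable classes $\mathcal L^k=\{L^k_x\mid x\in N\}$ and a set $C$ that is not $K$-recursive. For $x\in C$, all the $L^k_x$ equal $A_x$. For $x\notin C$, they are all different. A learner must settle on its conjecture for $A_x$ without knowing whether $x\in C$. The behavior of these conjectures for $x\notin C$ gives the learner a *signature*, and $V^F$ will admit only certain signatures. The main work is to make signatures simple enough, arithmetically, for such a system to be r.e.

A *counter system* is a computable function $y$ with $y(x,0)=0$ and $y(x,t+1)\in\{y(x,t),\,y(x,t)+1\}$. Write $y(x)=\lim_t y(x,t)\in N\cup\{\infty\}$. We say that

- $x$ *stops in* $e$ if $y(x)<\infty$ and $y(x)\in W_e$;
- $x$ *avoids* $e$ if $y(x,t)\notin W_{e,t}$ for almost all $t$.

Both relations are $\Sigma_2$, uniformly in a program for $y$. They exclude each other, and one of them holds whenever $y(x)<\infty$. Since $y(x,t)\le t$, no $x$ avoids $e^*$.

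**Lemma 14** From a $\Sigma_2$ index of a set $O\subseteq N\times N$ one can compute a counter system such that:

(a) if $y(x)<\infty$, then $x$ stops in some $e$ with $(x,e)\in O$;

(b) if $(x,e)\in O$, then $x$ stops in $e$ or avoids $e$.

PROOF. Write $(x,e)\in O$ as $(\exists u)(\forall v)Q(x,e,u,v)$. Given $y(x,t)=i$, let $y(x,t+1)=i$ if

$$(\exists e,u\le i)\,[\,i\in W_{e,t}\ \wedge\ (\forall v\le t)Q(x,e,u,v)\,],$$

and let $y(x,t+1)=i+1$ otherwise.

If $y(x)=i<\infty$, then one of the finitely many pairs $e,u\le i$ works for infinitely many $t$. This proves (a).

For (b), we may assume $y(x)=\infty$. Let $u$ witness $(x,e)\in O$. If $x$ did not avoid $e$, there would be a $t$ with $y(x,t)\ge\max(\{e,u\})$ and $y(x,t)\in W_{e,t}$. The counter would then never move again, a contradiction. ∎

The next proof is Friedberg's maximal set construction [Fri58], in its usual form with states [Soa87], relativized to $K$. We interleave it with a second family of requirements.

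**Lemma 15** There is a counter system for which $C=\{x\mid y(x)=\infty\}$ is infinite and the following hold.

(a) For every $\Sigma_2$ set $Z$, either $C\cap Z$ or $C-Z$ is finite.

(b) For every $j$, either some $x\in\mathrm{dom}(\psi_j)$ stops in $\psi_j(x)$, or almost all $x\in C\cap\mathrm{dom}(\psi_j)$ avoid $\psi_j(x)$.

PROOF. We enumerate a set $O$ with oracle $K$. By the relativized recursion theorem, the enumeration may use an index of $O$, and hence the counter system $y$ obtained from that index by Lemma 14.

Let $Z_0,Z_1,\ldots$ be the $\Sigma_2$ sets, with a uniformly $K$-recursive enumeration $Z_{d,s}$. The *$n$-state* of $x$ at stage $s$ is the binary string recording the membership of $x$ in $Z_{0,s},\ldots,Z_{n,s}$. States are ordered lexicographically. During the construction some numbers are *removed*, and whenever $x$ is removed we enumerate $(x,e^*)$ into $O$. At any moment, $c_0<c_1<\cdots$ are the numbers not yet removed.

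> Stage $s$, for $s$ even. Look for the least $n$, and then the least $m$, such that $n<m\le s$ and $c_m$ has a greater $n$-state than $c_n$. If they exist, remove $c_n,\ldots,c_{m-1}$.
>
> Stage $s=2\langle\langle j,x\rangle,r\rangle+1$. Do nothing unless $j$ has not been declared satisfied, the oracle computation of $\psi_j(x)$ halts within $s$ steps, and $x=c_n$ for some $n\ge j$. In that case let $e=\psi_j(x)$ and do the following.
>
> 1. Enumerate $(x,e)$ into $O$.
> 2. Search with oracle $K$ until it is found that $x$ stops in $e$ or that $x$ avoids $e$.
> 3. If $x$ stops in $e$, remove $x$ and declare $j$ satisfied.

The search in step 2 ends, by Lemma 14(b). So every stage is completed.

*The removed numbers are exactly those outside $C$.* If $x$ is removed, then it stops in $e^*$, by Lemma 14(b). Conversely, if $y(x)<\infty$, then $x$ stops in some $e$ with $(x,e)\in O$. This pair was enumerated either because $x$ was removed or in step 1. In the latter case $x$ was removed in step 3.

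*Each $c_n$ settles.* Suppose that $c_0,\ldots,c_{n-1}$ have settled and that no $j\le n$ will be declared satisfied later. From then on, the $n$-state of the current $c_n$ never decreases, and it increases whenever $c_n$ changes. There are finitely many $n$-states, so $c_n$ settles. Hence $C$ is infinite. From now on $c_n$ denotes the final value.

*Proof of (a).* Otherwise, let $d$ be least such that $C\cap Z_d$ and $C-Z_d$ are both infinite. There are $m>n\geq d$ such that $c_n$ and $c_m$ agree on membership in $Z_0,\ldots,Z_{d-1}$, while $c_n\notin Z_d$ and $c_m\in Z_d$. At all large stages $c_m$ has the greater $n$-state. A large even stage would therefore remove one of $c_0,\ldots,c_n$, a contradiction.

*Proof of (b).* If $j$ is declared satisfied, the first alternative holds. Otherwise, every $c_n\in\mathrm{dom}(\psi_j)$ with $n\ge j$ is eventually examined in step 2 and found to avoid $\psi_j(c_n)$. ∎ (Lemma 15)

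Fix this counter system, the set $C=\{c_0<c_1<\cdots\}$, and the $\Sigma_2$ set $B=N-C$. A *neighborhood* is a $K$-recursive set containing almost all of $C$. The intersection of two neighborhoods is a neighborhood.

**Lemma 16**

(a) Every $\Sigma_2$ set that has infinite intersection with $C$ includes a neighborhood.

(b) Every neighborhood meets $B$.

(c) If $h$ is limiting-computable and $h(c_n)\le n$ for almost all $n$, then $h$ is bounded on $C$.

PROOF. (a) For such a set $Z$, Lemma 15(a) shows that $Z\cup B$ is cofinite. Enumerate $Z$ and $B$ with oracle $K$. The numbers that appear first in $Z$ form a neighborhood.

(b) Otherwise $C$ would have an infinite $K$-recursive subset. Taking every second element of that subset would contradict Lemma 15(a).

(c) Suppose $h$ is unbounded on $C$. The $\Sigma_2$ set

$$\{x\mid(\forall x'<x)[x'\in B\ \vee\ h(x')<h(x)]\}$$

contains infinitely many members of $C$, hence almost all. By Lemma 15(a) again, $h(c_n)$ has eventually constant parity. So $h(c_{n+1})\ge h(c_n)+2$ for almost all $n$, contrary to $h(c_n)\le n$. ∎

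For limiting-computable $g$, let $X_g=\{x\in B\mid y(x)\in W_{g(x)}\}$.

**Lemma 17** There is a proper filter $\mathcal U$ on $N$, containing $B$ and every neighborhood, such that $\{j\mid\psi_j\text{ is total and }X_{\psi_j}\in\mathcal U\}$ is recursive in $\emptyset'''$.

PROOF. Call a set *large* if it meets every neighborhood. For limiting-computable $g$, let $I_g=\{x\mid x\text{ avoids }g(x)\}$. This set is $\Sigma_2$ and disjoint from $X_g$. We claim that

$$X_g\text{ is large}\iff C\cap I_g\text{ is finite}.$$

If $C\cap I_g$ is infinite, then $I_g$ includes a neighborhood, so $X_g$ is not large. Conversely, suppose $X_g$ misses a neighborhood $R$. Apply Lemma 15(b) to the restriction of $g$ to $R$. The first alternative fails, so almost all of $C$ lies in $I_g$. This proves the claim.

The statements "$C\cap I_g$ is finite" and "$C-I_g$ is finite" are both $\Sigma_4$ in an index of $g$, and exactly one of them is true. Hence $\emptyset'''$ decides from such an index whether $X_g$ is large.

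Note that $B$ is of the form $X_g$. Also $X_g\cap X_{g'}=X_{g''}$, where $W_{g''(x)}=W_{g(x)}\cap W_{g'(x)}$. Let $Y_0=B$, which is large by Lemma 16(b). Given $Y_j$, *accept* $j$ if $\psi_j$ is total and $Y_j\cap X_{\psi_j}$ is large. In that case let $Y_{j+1}=Y_j\cap X_{\psi_j}$, and otherwise let $Y_{j+1}=Y_j$. This procedure is recursive in $\emptyset'''$.

Let $\mathcal U$ consist of the sets that include some $Y_j$. The $Y_j$ are large and decreasing, so $\mathcal U$ is a proper filter of large sets. It follows that $j$ is accepted exactly when $\psi_j$ is total and $X_{\psi_j}\in\mathcal U$.

Finally, let $R$ be a neighborhood. Then $B\cap R=X_{\psi_j}$ for some total $\psi_j$. Since $Y_j\cap R$ is large, $j$ is accepted, and so $R\in\mathcal U$. ∎ (Lemma 17)

Write $[x,i,k]=x+1+\langle i,k\rangle$. For fixed $x$, this lists the numbers above $x$ without repetition.

**Definition 18** The *signature* of a limiting-computable function $g$ is

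$$\mathrm{sig}(g)=\bigl\{k\ \bigm|\ \{x\in B\mid[x,y(x),k]\in W_{g(x)}\}\notin\mathcal U\bigr\}.$$

Signatures have the following two properties.

**(S1)** Let $g,g_1,\ldots,g_r$ be limiting-computable, with $r\ge0$. If

$$W_{g(x)}-\{x\}=A_x\cap W_{g_1(x)}\cap\cdots\cap W_{g_r(x)}$$

for all $x$ in a neighborhood, then $\mathrm{sig}(g)=\mathrm{sig}(g_1)\cup\cdots\cup\mathrm{sig}(g_r)$.

**(S2)** The relation "$\psi_j$ is total and $k\in\mathrm{sig}(\psi_j)$" is recursive in $\emptyset'''$.

Property (S1) holds because $[x,i,k]\neq x$ and $\mathcal U$ is a filter containing $B$ and the neighborhoods. For (S2), the inner set in Definition 18 is $X_{g'}$, where $W_{g'(x)}=\{i\mid[x,i,k]\in W_{g(x)}\}$, so Lemma 17 applies.

Call $\mathcal L\in\mathbf{TxtEx}$ *critical* if $A_x\in\mathcal L$ for infinitely many $x\in C$. Let $M$ be a learner for a critical class. By Lemma 16(a), the partial $K$-recursive function $x\mapsto M(A_x)$ is defined on a neighborhood. So it agrees there with a limiting-computable $g$. We put $\mathrm{sig}(M)=\mathrm{sig}(g)$. By (S1), this does not depend on the choice of $g$.

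**Definition of $V^F$.** Fix a finite set $F$. Call a signature *allowed* unless it is $\{k\}$ for some $k\in F$. A finite union of allowed signatures is allowed, and so is $\emptyset$.

A signature is allowed exactly when, for each $k\in F$, it omits $k$ or contains some $l\ne k$. By (S2), the statement "$\psi_j$ is total and has an allowed signature" is therefore $\Sigma_4$. Write it as $(\exists w)(\forall x)P(j,w,x)$ with $P$ in $\Sigma_2$, and put

$$\theta_{\langle j,w\rangle}(x)=\begin{cases}\psi_j(x)&\text{if }(\forall x'\le x)P(j,w,x');\\ \text{undefined}&\text{otherwise.}\end{cases}$$

The $\theta_n$ are uniformly partial $K$-recursive. Each of them either has finite domain or is total with an allowed signature. Every limiting-computable function with an allowed signature occurs among them.

Call $e$ *safe* if $W_e$ omits at least two numbers or omits a member of $B$. This is a $\Sigma_2$ property. The indices that are not safe are exactly the indices of $N$ and of the sets $A_x$ with $x\in C$.

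There are three kinds of *basic programs*.

- **Kind I.** For each $x$, there are explicit programs denoting $D_x$, $\{z\mid z\ge x\}$ and $A_x$.
- **Kind II.** A pair $(e,u)$ is *valid* if $u$ witnesses that $e$ is safe. If valid, it denotes $W_e$.
- **Kind III.** A quadruple $(n,x,e,u)$ is *valid* if $u$ witnesses that $\theta_n(x)=e$ and at least $n$ members of $C$ lie below $x$. If valid, it denotes $W_e-\{x\}$.

Invalid programs denote finite sets, as follows. Validity is a $\Pi_2$ condition, so it is uniformly equivalent to the infinitude of an auxiliary r.e. set. We run the enumeration of the intended set for one more step whenever the auxiliary set gains an element. Thus the sets denoted by basic programs are uniformly r.e.

A $V^F$-program is a nonempty finite set of basic programs, and it denotes the intersection of the sets they denote. Under a computable coding by $N$, this is a c.r.s., because Kinds I and II already supply every r.e. set. It has computable instances of **intersect**, **fin**, **coinit** and **cosingle** by its definition.

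**Lemma 19** Let $\mathcal L\in\mathbf{TxtEx}$. Then $\mathcal L\in\mathbf{TxtEx}_{V^F}$ if and only if either $\mathcal L$ is not critical or some learner for $\mathcal L$ has an allowed signature.

PROOF. Write $V=V^F$.

($\Leftarrow$): From a safe $e$, a $K$-recursive search finds a valid program of Kind II for $W_e$. If $\mathcal L$ is not critical, then almost all of its members have only safe indices, and Lemma 5(b) applies.

Suppose $\mathcal L$ is critical and $M$ is a learner for it with an allowed signature. Choose $n$ such that $\theta_n(x)=M(A_x)$ on a neighborhood. Given $e$, search with oracle $K$ for either of the following:

- a valid program $(e,u)$;
- a program $(n,x,e,u)$ such that $x\ge c_n$, $x\notin W_e$, and $u$ witnesses $\theta_n(x)=e$.

Any program found is valid and denotes $W_e$. The search succeeds for every safe $e$. It also succeeds for $e=M(A_x)$, for almost all $x\in C$ with $A_x\in\mathcal L$. Again Lemma 5(b) applies.

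($\Rightarrow$): Suppose $\mathcal L$ is critical and is $\mathbf{TxtEx}_V$-identified by $M$. By Lemma 4(a), we may take $M$ to be a learner. By Lemma 16(a), there is a limiting-computable $f$ with $f(x)=M(A_x)$ on a neighborhood. The $\Sigma_2$ set $\{x\mid V_{f(x)}\ne A_x\}$ omits infinitely many members of $C$. By Lemma 15(a), it follows that $V_{f(x)}=A_x$ for almost all $x\in C$.

For such an $x$, every basic program in $f(x)$ denotes $A_x$ or $N$. So none is invalid, none is of Kind II, and each one of Kind III has second component $x$.

Call $x$ *regular* if every member of $f(x)$ is either a program of Kind I for $A_x$ or $N$, or a program $(n,x,e,u)$ in which $u$ witnesses $\theta_n(x)=e$. Regularity is $K$-recursive, so the regular numbers form a neighborhood.

Let $E(x)$ be the set of first components of the programs of Kind III in $f(x)$. For almost all $m$, the programs of Kind III in $f(c_m)$ are valid, and hence $\max(E(c_m))\le m$. By Lemma 16(c), $E(x)$ takes only finitely many values on $C$. By Lemma 16(a), it has a constant value $E$ on some neighborhood.

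Intersect that neighborhood with the set of regular $x\ge c_{\max(E)}$. For every $x$ in the resulting neighborhood, whether or not $x\in C$, all programs of Kind III in $f(x)$ are valid. Therefore

$$V_{f(x)}-\{x\}=A_x\cap\bigcap_{n\in E}W_{\theta_n(x)}.$$

In particular, each $\theta_n$ with $n\in E$ has infinite domain, so it is total and has an allowed signature.

Compose $M$ with a one-one computable translation of $V$ into $W$. The result is a learner for $\mathcal L$. By (S1), its signature is $\bigcup_{n\in E}\mathrm{sig}(\theta_n)$, which is allowed. ∎ (Lemma 19)

PROOF OF THEOREM 11. Let $\mathbf H_k$ be the collection of critical classes all of whose learners have signature $\{k\}$. These collections are pairwise disjoint and do not depend on $F$.

By Lemma 19, no member of $\mathbf H_k$ with $k\in F$ is in $\mathbf{TxtEx}_{V^F}$. Conversely, let $\mathcal L\in\mathbf{TxtEx}-\mathbf{TxtEx}_{V^F}$. Then $\mathcal L$ is critical, and each of its learners has a signature $\{k\}$ with $k\in F$. Suppose two of them had signatures $\{k\}$ and $\{l\}$ with $k\ne l$. Apply a one-one computable instance of **intersect** in $W$ to their outputs. This gives a learner for $\mathcal L$ whose signature, by (S1), is the allowed set $\{k,l\}$, a contradiction. So $\mathcal L\in\mathbf H_k$ for some $k\in F$. This proves the equation in the theorem.

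To see that $\mathbf H_k\ne\emptyset$, let

$$L^k_x=\{z\mid z<x\}\ \cup\ \{[x,i,l]\mid i<y(x),\text{ or }i=y(x)\text{ and }l\ne k\}.$$

These sets are uniformly r.e., since replacing $y(x)$ by $y(x,t)$ gives approximations that increase with $t$. The least number missing from $L^k_x$ is $x$. Hence $\mathcal L^k=\{L^k_x\mid x\in N\}$ is in $\mathbf{TxtEx}$. It is critical, because $L^k_x=A_x$ for $x\in C$.

Let $M$ be any learner for $\mathcal L^k$. The function $g(x)=M(L^k_x)$ is limiting-computable. The $\Sigma_2$ set $\{x\mid M(A_x)=g(x)\}$ includes $C$, and so includes a neighborhood. Thus $\mathrm{sig}(M)=\mathrm{sig}(g)$. For every $x\in B$, we have $[x,y(x),l]\in W_{g(x)}$ exactly when $l\ne k$. So $\mathrm{sig}(g)=\{k\}$, and $\mathcal L^k\in\mathbf H_k$.

It remains to treat $\mathbf{cs}_{\mathcal L}$ for a uniformly decidable $\mathcal L\in\mathbf{TxtEx}$. The set $\{x\mid A_x\in\mathcal L\}$ is then $\Sigma_2$. If $\mathcal L$ is critical, this set includes a neighborhood, and (S1) with $r=0$ shows that every learner for $\mathcal L$ has signature $\emptyset$. In any case, Lemma 19 gives $\mathcal L\in\mathbf{TxtEx}_{V^F}$. Lemma 5(a) now yields a limiting-computable instance of $\mathbf{cs}_{\mathcal L}$. ∎ (Theorem 11)

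One-shot learning is easier, because a single language can be responsible for a failure. We give certain languages a unique program, as in Kinber's example in [CJS02, Theorem 37]. That uniqueness of programs can obstruct one-shot learning was shown, for Friedberg systems, in [JS08].

PROOF OF THEOREM 12. Let $J_k=\{2x\mid x\in K\}\cup\{2x+1\mid x<k\}$, with a computable increasing sequence of finite approximations $J_{k,t}$. Let $\mathbf G_k$ consist of those $\mathcal L\in\mathbf{TxtFin}$ such that $J_k\in\mathcal L$ and no machine that $\mathbf{TxtFin}$-identifies $\mathcal L$ makes the same conjecture on all texts for $J_k$. No member of a class in $\mathbf{TxtFin}$ properly includes another. Since $J_0\subset J_1\subset\cdots$, the $\mathbf G_k$ are pairwise disjoint.

To see that $\mathbf G_k\neq\emptyset$, let $L_x=J_k$ if $x\in K$, and $L_x=\{2x\}$ otherwise. These sets are uniformly r.e. Their class is identified by conjecturing $L_x$ on the first even datum $2x$. If some machine identified it with a single conjecture for $J_k$, then running that machine on a text for $L_x$ would decide whether $x\in K$. So this class is in $\mathbf G_k$.

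Fix $F$, and let $z^*=2\max(F)+1$. Then $z^*\notin J_k$ for all $k\in F$. A *guard for $k$* is one of the following.

- A *list guard* is a finite list ending in $z^*$. It *contributes* its entries up to and including the first one outside $J_k$. The contributed set is uniformly r.e.
- A *set guard* is one of the sets $J_{k,t}$.

The system $U^F$ has one special program for each $J_k$ with $k\in F$. Every other program consists of an index $e$ and one guard for each $k\in F$. Let $X$ be the union of $W_e$ and the contributions of the list guards. The program denotes $X\cup\{z^*\}$ if one of its set guards is included in $X$, and it denotes $X$ otherwise. The guard for $k$ ensures that this set is not $J_k$.

Call a list guard *harmless for $L$* if its contribution is included in $L$. Call a set guard harmless for $L$ if it is not included in $L$. A program all of whose guards are harmless for $W_e$ denotes $W_e$. Every r.e. set $L\ne J_k$ has a harmless guard for $k$: a set guard if $J_k\not\subseteq L$, and otherwise a list $(z,z^*)$ with $z\in L-J_k$. Hence $U^F$ is a c.r.s. For $k\in F$, the set $J_k$ has just one program in $U^F$, so no member of $\mathbf G_k$ is in $\mathbf{TxtFin}_{U^F}$.

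*Claim.* Suppose $M$ $\mathbf{TxtFin}$-identifies $\mathcal L$, $k\in F$, and $J_k\notin\mathcal L$. From any $\sigma$ with $M(\sigma)\ne{?}$ one can compute a guard for $k$ that is harmless for every $L\in\mathcal L$ including $\mathrm{content}(\sigma)$.

If some $J_{k,t}$ is included in no member of $\mathcal L$, always use that set guard. Assume there is no such $t$. Call $L_0\in\mathcal L$ *exceptional* if $M(\sigma_0)\ne{?}$ for some $\sigma_0$ with $\mathrm{content}(\sigma_0)\subseteq L_0\cap J_k$. Then $L_0=W_{M(\sigma_0)}$ is the only member of $\mathcal L$ that includes $\mathrm{content}(\sigma_0)$. By our assumption, it includes $J_{k,t}$ for all large $t$, so $J_k\subset L_0$. Any other exceptional member would likewise include $J_k$, and hence $\mathrm{content}(\sigma_0)$. So there is at most one.

Fix $z\in L_0-J_k$ if there is an exceptional $L_0$, and let $z=z^*$ otherwise. Use the list consisting of the elements of $\mathrm{content}(\sigma)$, then $z$, then $z^*$. If $\mathrm{content}(\sigma)\not\subseteq J_k$, this list contributes only elements of $\mathrm{content}(\sigma)$. Otherwise $L=L_0$, and the list contributes $\mathrm{content}(\sigma)\cup\{z\}\subseteq L_0$. This proves the claim.

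Now let $\mathcal L\in\mathbf{TxtFin}-\bigcup_{k\in F}\mathbf G_k$. If $\mathcal L$ contains no $J_k$ with $k\in F$, attach the guards given by the claim to the conjecture of a machine identifying $\mathcal L$. Otherwise $\mathcal L$ contains exactly one such $J_k$, and some machine identifies $\mathcal L$ with a single conjecture $e_k$ for $J_k$. Replace $e_k$ by the special program, and treat the other conjectures by applying the claim to $\mathcal L-\{J_k\}$. In both cases $\mathcal L\in\mathbf{TxtFin}_{U^F}$. ∎ (Theorem 12)

We return to learning in the limit. The appearance of $\emptyset'''$ in Lemma 17 reflects a feature of all covers by deficient systems. A *selector* for a cover $V^1,\ldots,V^n$ is a function $s:N\to\{1,\ldots,n\}$ such that $\mathbf{TxtEx}(\varphi_i)\in\mathbf{TxtEx}_{V^{s(i)}}$ whenever $\varphi_i$ is a machine.

**Theorem 20** Every cover has a selector recursive in $\emptyset'''$. No cover by deficient systems has a selector recursive in $\emptyset''$.

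PROOF. The oracle $\emptyset'''$ decides whether $\varphi_i$ is a machine. If it is, pass to the learner $M$ given by Lemma 4(a). By Lemma 5, $\mathbf{TxtEx}(M)\in\mathbf{TxtEx}_{V^j}$ holds exactly when

$$(\exists a)(\forall e)\,[\,M(W_e)=e\ \Rightarrow\ \psi_a(e)\text{ is defined and }V^j_{\psi_a(e)}=W_e\,].$$

This is a $\Sigma_4$ statement, and it is true for some $j$. So $\emptyset'''$ can find such a $j$.

Now suppose every $V^j$ is deficient. Choose learners $M^j$ as in Lemma 4(b) such that $\mathcal L_j=\mathbf{TxtEx}(M^j)$ is not in $\mathbf{TxtEx}_{V^j}$. The *$j$-cells* are the classes $\mathcal P^j_e=\{L\mid M^j(L)=e\}$. By the choice of $M^j$, they are testable. For fixed $j$ they are pairwise disjoint, and each contains at most one member of $\mathcal L_j$. Call a $j$-cell *occupied* if it contains one.

We first shrink the classes $\mathcal L_j$, treating each ordered pair $j\ne l$ once. If some occupied $l$-cell $\mathcal P$ has $\mathcal L_j\cap\mathcal P\notin\mathbf{TxtEx}_{V^j}$, choose one, and replace $\mathcal L_j$ by $\mathcal L_j\cap\mathcal P$ and $\mathcal L_l$ by $\mathcal L_l-\mathcal P$. Both classes remain unlearnable in their respective systems, since $\mathcal L_l$ loses only one language. Moreover, $\mathcal L_j$ now meets no occupied $l$-cell.

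At the end, $\mathcal L_j\cap\mathcal P\in\mathbf{TxtEx}_{V^j}$ for every $j$ and every occupied cell $\mathcal P$. Lemma 5(c) therefore gives:

$(*)$ If finitely many occupied cells are subtracted from $\mathcal L_j$, the remaining class is not in $\mathbf{TxtEx}_{V^j}$.

The final $\mathcal L_j$ is the intersection of $\mathbf{TxtEx}(M^j)$ with a testable class, and the cells are testable uniformly in $e$. So $E_j=\{M^j(L)\mid L\in\mathcal L_j\}$ is $K$-recursive.

Suppose $s$ is a selector with $s(i)=\lim_r s(i,r)$, where the approximation is $K$-recursive and takes values in $\{1,\ldots,n\}$. Given $i$, form a list of labeled occupied cells with oracle $K$, as follows.

> Stage $r$. Let $j=s(i,r)$. For each $e\in E_j$ with $e\le r$ in turn, if $W_e$ lies in no cell listed so far, append $\mathcal P^j_e$ with label $e$.

By approximating this list and running the tests for its cells, a machine can converge, on any language that lies in a listed cell, to the label of the first such cell. This machine identifies $W_e$ for every label $e$. It is obtained effectively from $i$, so by the recursion theorem we may take it to be $\varphi_i$.

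Let $j=s(i)$, and choose $r_0$ such that $s(i,r)=j$ for all $r\ge r_0$. From stage $r_0$ on, only $j$-cells are listed. Hence every member of $\mathcal L_j$ that lies outside the finitely many cells listed earlier has its own cell listed, and so is identified by $\varphi_i$. By $(*)$, $\mathbf{TxtEx}(\varphi_i)\notin\mathbf{TxtEx}_{V^{s(i)}}$, a contradiction. ∎ (Theorem 20)

## 5 Conclusions, Problems, and Future Directions

Full learning power can be divided among finitely many deficient hypothesis spaces, and Corollary 13 shows that there is no combinatorial restriction on how it is divided. For learning in the limit there is a computational restriction, given by Theorem 20.

For that criterion, Corollary 10 and Theorem 11 also settle which of the particular control structures in [CJS02] are compatible with sharing. The structures **intersect**, **fin**, **coinit** and **cosingle**, together with limiting instances of $\mathbf{cs}_{\mathcal L}$ for all learnable uniformly decidable $\mathcal L$, can be present in every member of a sharing. No member can have **proj** or **union**, even in the limit. Nor can a member have lim-**s-1-1**, which is equivalent to limiting-acceptability [CJS02, Theorem 17].

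We leave three problems open.

(1) Which extensional control structures, in general, can be present in every member of a sharing?

(2) Does a computable instance of **proj** prevent sharing for $\mathbf{TxtFin}$? The proof of Lemma 8 uses tests that converge only in the limit, so it does not apply.

(3) Can full learning power be shared for vacillatory or behaviorally correct learning?
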